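# Freezing times for queueing with neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the growth process of Shcherbakov and Volkov, each particle goes to a site whose neighbourhood holds the fewest particles. We ask how long the process with symmetric neighbourhoods takes to reach its final pattern. On an initially empty cycle of $M$ sites, this time divided by $M^3$ has a Fréchet limit law. On an initially empty torus of side $M$ and dimension $d\ge2$, with neighbourhoods $x+\{-1,0,1\}^d$, it exceeds $\exp(M^c)$ with high probability. The cause is a cascade in which each waiting time is about the square of the previous one. On any finite graph with independence number $\alpha\ge3$ the tail of the time is $O(t^{-2^{2-\alpha}})$, and for each such $\alpha$ some graph attains this exponent.

**Keywords** cooperative sequential adsorption, queueing, freezing time, heavy tails, fictitious play

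**AMS subject classification (MSC2020)** Primary 60K35; Secondary 60J10, 60G70

## 1 Introduction

Let $G=(V,E)$ be a finite graph, and let $U_x$ consist of the site $x$ and the sites adjacent to it. Write $\xi_x(t)$ for the number of particles at $x$ at time $t\in\mathbb Z_+$, and put
$$u_x(t)=\sum_{y\in U_x}\xi_y(t),\qquad m(t)=\min_{x\in V}u_x(t).$$
At each step one particle is added at a site chosen uniformly among those whose *potential* $u_x(t)$ equals $m(t)$. In queueing terms, each batch of customers sends one member to a shortest queue and one to every queue adjacent to it.

Shcherbakov and Volkov (2010a) introduced this process on the cycle, as a limit of the cooperative sequential adsorption model of Shcherbakov and Volkov (2010b). They proved that growth eventually settles into a fixed pattern of sites, and they described the possible patterns. Localisation under attractive interaction was studied further by Costa et al. (2018) and, on arbitrary finite graphs, by Menshikov and Shcherbakov (2020). See Shcherbakov (2023) for a survey.

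Our question is how long one has to wait for the final pattern. We know of no earlier estimate of this time, even on the cycle. Starting from the empty configuration, the wait turns out to be polynomial on the cycle. It is at least stretched exponential on tori of dimension $d\ge2$, when the neighbourhood $\{i-1,i,i+1\}$ is replaced by its $d$-fold product.

Three ideas come from Shcherbakov and Volkov (2010a): observing the process when $m(t)$ increases, the permanence of an isolated minimum (their Proposition 4.4), and the random walk performed by a potential lying between two pairs of minima (their Proposition 4.8). We combine these with a counting argument and with a construction in which the end of one such walk removes the drift of the next.

Slow relaxation is known in related models. Layers that become denser with height were seen in simulations of multilayer adsorption by Nielaba and Privman (1992). Krapivsky and Ben-Naim (1994) found logarithmically slow compaction in an adsorption–desorption model, by heuristics and simulation.

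Our process is also symmetric fictitious play, with random tie-breaking, for the common cost $1_{\{y\in U_x\}}$. For specially constructed potential games, Panageas et al. (2023) and Anagnostides et al. (2026) proved super-exponential and doubly exponential lower bounds on the time fictitious play needs to approach equilibrium. Here the costs are $0$ or $1$, the quantity studied is the time of the last change of pattern, and the delay comes from the random tie-breaking.

## 2 Results

Let $t_0=0$ and $t_{j+1}=\min\{t>t_j: m(t)>m(t_j)\}$. The steps between $t_j$ and $t_{j+1}$ form *round* $j$. Put
$$v_x(j)=u_x(t_j)-m(t_j),\qquad Z_j=\{x: v_x(j)=0\}.$$
The sites of $Z_j$ are *available* in round $j$; no other site can receive a particle in that round. Define the *freezing round* and the *freezing time* by
$$R=\inf\{j: Z_l=Z_j\text{ for all }l\ge j\},\qquad T=t_R .$$
Similarly, let $R_x$ be the first round from which the availability of $x$ does not change.

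Let $\alpha$ be the independence number of $G$. A round has between $1$ and $\alpha$ steps, so $R\le T\le\alpha R$.

**Theorem 2.1.** *Suppose $G$ has $N$ sites, degrees at most $\Delta$, and $\alpha\ge2$. There is $K=K(\Delta)$ such that, for every initial configuration and all $j\ge1$,*
$$\mathbb P(R>j)\le (KN)^{\alpha+6}(1+H)\,j^{-2^{2-\alpha}},\qquad H=\max_x v_x(0). \tag{2.1}$$
*Moreover, for every $\alpha\ge3$ there are a connected graph with independence number $\alpha$ and a constant $c>0$ such that, from the empty configuration, $\mathbb P(R>j)\ge c\,j^{-2^{2-\alpha}}$ for all $j\ge1$.*

**Theorem 2.2.** *Suppose $V=\mathbb Z/M\mathbb Z$, $U_x=\{x-1,x,x+1\}$, and the initial configuration is empty. There is $\kappa\in(0,\infty)$ such that*
$$\lim_{M\to\infty}\mathbb P(T\le sM^3)=\exp(-\kappa/\sqrt s),\qquad s>0 .$$
*Moreover, there is $C$ such that $\limsup_{M\to\infty}\mathbb P(R_0>j)\le Cj^{-1/2}$ for all $j\ge1$.*

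**Theorem 2.3.** *Suppose $d\ge2$, $U_x=x+\{-1,0,1\}^d$, and the initial configuration is empty.*

(a) *If $V=(\mathbb Z/M\mathbb Z)^d$, there are $c,C>0$, depending on $d$, such that*
$$\lim_{M\to\infty}\mathbb P\big(T\ge e^{M^c}\big)=1,\qquad \liminf_{M\to\infty}\mathbb P(R_0>j)\ge(\log j)^{-C}\quad(j\ge3).$$

(b) *If $d=2$ and $V=\mathbb Z/M\mathbb Z\times\mathbb Z/L\mathbb Z$, with $L\ge16$ even and fixed, there are $c,C>0$, depending on $L$, such that*
$$\lim_{M\to\infty}\mathbb P\big(e^{M^c}\le T\le e^{M^C}\big)=1 .$$

The three results have a common mechanism. In most rounds the available sites form disjoint cliques, and the other coordinates of $v$ perform random walks. When one of these walks reaches zero and its site receives a particle, the adjacent cliques shrink. Suppose this happens in round $s$. Another walk may have had positive drift until then, and zero drift afterwards. It now has to come down from a level of order $s$, which takes about $s^2$ rounds.

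On the cycle this cannot occur, because a site with positive drift never becomes available again. On the tori of Theorem 2.3 it occurs $k$ times in succession, at a given place, with probability at least $e^{-Ck}$. On any graph there are at most $\alpha-2$ such long waits.

We do not have a matching upper bound in Theorem 2.3(a), where (2.1) gives only $T\le\exp\exp(CM^d)$ with high probability. Our construction uses diagonal neighbours, and does not cover the nearest-neighbour lattice.

The standard facts (F1)–(F5) used in the proofs are stated in the Appendix. The constants $c,C,K$ may change from line to line.

## 3 Arbitrary graphs

In each round give the sites independent labels, uniform on $[0,1]$. Scan $Z_j$ in increasing order of label, and *choose* a site if none of its neighbours has been chosen already. The chosen sites form a maximal independent subset $I_j$ of $Z_j$. This is the usual construction of random sequential adsorption, and it has the law of the allocations in round $j$.

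The potential of a chosen site rises by exactly one during the round. Hence $m(t_{j+1})=m(t_j)+1$, and
$$v_x(j+1)=v_x(j)+|U_x\cap I_j|-1. \tag{3.1}$$
Write $n_j=|I_j|=t_{j+1}-t_j$. From now on we allow $v(0)$ to be any vector in $\mathbb Z_+^V$ with a zero coordinate, and we prove (2.1) in this generality. The following observations are immediate from (3.1).

* **(O1)** $I_j\subseteq Z_{j+1}$.
* **(O2)** If $x\in Z_{j+1}$, then $|U_x\cap I_j|$ equals $1$ when $x\in Z_j$, and $0$ otherwise.
* **(O3)** Call $x$ *isolated* in round $j$ if $U_x\cap Z_j=\{x\}$. An isolated site stays isolated for ever.
* **(O4)** If the outer neighbours of a set of sites stay unavailable, then on that set $v$ evolves as the chain (3.1) of the induced subgraph.

The first proposition is the familiar comparison of a packing with a dominating set.

**Proposition 3.1.** *If $l<j$, $I_l\subseteq Z_j$ and $I_j\subseteq Z_{l+1}$, then $n_j\ge n_l+|I_j\setminus Z_l|$. In particular this holds for $j=l+1$, so $n_j$ is non-decreasing.*

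*Proof.* By maximality of $I_j$, every site of $I_l$ lies in $U_x$ for some $x\in I_j$. By (O2),
$$n_l\le\sum_{x\in I_j}|U_x\cap I_l|=|I_j\cap Z_l| .$$
For $j=l+1$ the hypotheses hold by (O1). ∎

Call round $j$ *regular* if every component of the graph induced on $Z_j$ is complete. We call these components the *cliques* of the round; their number is $n_j$. Let $B$ be the total number of irregular rounds.

**Proposition 3.2.** $\mathbb EB\le2N^5$.

*Proof.* Suppose $x\in Z_{j+1}\setminus Z_j$. With conditional probability $1/N$, the site $x$ has the smallest label in round $j+1$, and then $n_{j+1}>n_j$ by Proposition 3.1. There are at most $N$ such increases. So the expected number of rounds after which some site enters the available set is at most $N^2$.

The expected total number of entries is therefore at most $N^3$, and that of exits is at most $N+N^3$.

In an irregular round, $Z_j$ contains an induced path on three sites. With conditional probability at least $N^{-2}$ its ends have the two smallest labels, and then its middle site exits. Hence $\mathbb EB\le N^2(N+N^3)$. ∎

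Now suppose that round $0$ is regular, and that $Y=Z_0$ has $k$ cliques. Let $\widehat I_l$ consist of the site of smallest label, in round $l$, from each of these cliques. Define random walks
$$S_x(j)=v_x(0)+\sum_{l<j}\big(|U_x\cap\widehat I_l|-1\big).$$
A step of $S_x$ is $-1$ plus a sum of independent Bernoulli variables, one for each clique $\Gamma$, with parameters $\lambda_\Gamma=|U_x\cap\Gamma|/|\Gamma|$.

For $x\in Y$ we have $S_x\equiv0$. Call $x\notin Y$ *exposed* if $U_x$ contains no whole clique. If $x\notin Y$ is not exposed, then $S_x$ never decreases.

Let
$$\theta=\inf\{j:I_j\not\subseteq Y\},\qquad D=\sup\{j\le\theta: Z_j\ne Y\},$$
with $\sup\emptyset=0$. Note that $D=\theta$ when $\theta<\infty$.

**Proposition 3.3.** *We have $v(j)=S(j)$ for $j\le\theta$, and $n_j=k$ for $j<\theta$. If $\theta<\infty$, then $n_\theta>k$. Moreover, with $K=K(\Delta)$,*
$$\mathbb P(D>y)\le \frac K{\sqrt y}\sum_{x\text{ exposed}}(v_x(0)+1),\qquad y>0. \tag{3.2}$$

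*Proof.* If $I_j\subseteq Y\subseteq Z_j$, then $I_j=\widehat I_j$. The first assertion follows by induction.

Let $\theta<\infty$, and let $l<\theta$ be the last round in which some site of $I_\theta$ is unavailable. Such a round exists because $I_\theta\not\subseteq Z_0$. Then $I_\theta\subseteq Z_{l+1}$ and $I_l\subseteq Y\subseteq Z_\theta$. Proposition 3.1 gives $n_\theta\ge k+1$.

If $D>y$, then for some exposed $x$ and some $j>y$ the event
$$A_{x,j}=\{S_x(j)=0,\ S_x(l)\ge0\text{ for all }l\le j\}$$
occurs. Put $h=v_x(0)$. If all the $\lambda_\Gamma$ vanish, then $A_{x,j}$ forces $j=h$, and $1_{\{h>y\}}\le h/\sqrt y$.

Otherwise some $\lambda_\Gamma$ lies in $[1/(\Delta+1),\Delta/(\Delta+1)]$, since cliques have at most $\Delta+1$ sites. Also, at most $\Delta$ cliques meet $U_x$, so a step equals $-1$ with probability $r\ge(\Delta+1)^{-\Delta}$. By (F1) and (F2),
$$r\,\mathbb P(A_{x,j})=\frac{h+1}{j+1}\,\mathbb P(S_x(j+1)=-1)\le K(h+1)(j+1)^{-3/2}.$$
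Summing over $j>y$ and over $x$ gives (3.2). ∎

Since $v\ge0$, the first assertion also shows that
$$D\le\theta\le\inf\{j:S_x(j)=-1\}\qquad\text{for every }x. \tag{3.3}$$

Return to a general initial state. Let $\tau_k$ be the first regular round with $k$ cliques. Let $\theta_k,D_k$ be the variables $\theta,D$ for the process restarted at $\tau_k$, with $D_k=0$ if $\tau_k=\infty$.

**Proposition 3.4.** *Almost surely,*
$$\tau_k\le B+\sum_{l<k}D_l\quad\text{whenever }\tau_k<\infty,\qquad R\le1+B+\sum_{k<\alpha}D_k .$$

*Proof.* Let $\tau_k<\infty$. By Proposition 3.1, a regular round before $\tau_k$ has $l<k$ cliques. Since $n_j$ later exceeds $l$, we have $\theta_l<\infty$. By Proposition 3.3, the round is one of the $D_l$ rounds starting with $\tau_l$. This proves the first bound.

Since $B<\infty$, there is a largest $k$ with $\tau_k<\infty$. For this $k$ we have $\theta_k=\infty$, as otherwise later regular rounds would have more cliques. Thus $R\le\tau_k+D_k+1$.

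Finally, $D_\alpha=0$. Indeed, if $n_j=\alpha$, then by (O2) a site of $Z_{j+1}\setminus Z_j$ would extend $I_j$ to an independent set of size $\alpha+1$. ∎

*Proof of Theorem 2.1.* Put $X_k=1+H+B+\sum_{l\le k}D_l$, so that $R\le X_{\alpha-1}$. On $\{\tau_k<\infty\}$,
$$v_x(\tau_k)+1\le H+N\tau_k+1\le NX_{k-1}.$$
The strong Markov property and (3.2) give
$$\mathbb P(D_k>y)\le\mathbb E\min\big(1,\,KN^2X_{k-1}/\sqrt y\big). \tag{3.4}$$

When there is one clique, the walk of an exposed site has steps in $\{-1,0\}$, and steps down with probability at least $1/N$. So (3.3) gives $\mathbb ED_1\le N^2\,\mathbb EX_0$. By Proposition 3.2, $\mathbb EX_1\le6N^7(1+H)$, which proves (2.1) for $\alpha=2$. Together with (3.4), it also gives
$$\mathbb P(X_2>y)\le KN^9(1+H)\,y^{-1/2}.$$

Suppose that $\mathbb P(X_{k-1}>y)\le Ay^{-\gamma}$ for all $y>0$, where $A\ge1$ and $0<\gamma\le1/2$. Then for $a>0$,
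$$\mathbb E\min(1,X_{k-1}/a)=\int_0^1\mathbb P(X_{k-1}>au)\,du\le2Aa^{-\gamma}.$$
By (3.4),
$$\mathbb P(X_k>y)\le\mathbb P(X_{k-1}>y/2)+\mathbb P(D_k>y/2)\le KNA\,y^{-\gamma/2}$$
for $y\ge1$, and the final bound is trivial for $y<1$. Induction up to $k=\alpha-1$ proves (2.1).

For the lower bound put $k=\alpha-2$. Take two disjoint complete graphs, each with sites numbered $1,\dots,2^k$. Add pairwise non-adjacent sites $w_1,\dots,w_k$, and join $w_i$ to all sites numbered above $2^{k-i}$ in both complete graphs. The resulting graph is connected. It is covered by $k+2$ complete subgraphs, and the $w_i$ together with the two sites numbered $1$ are independent. So its independence number is $\alpha$.

Say that *stage $i$* begins at the first round in which

* the available sites are $w_1,\dots,w_{i-1}$ and the sites numbered at most $2^{k-i+1}$;
* $1\le v_{w_i}\le\dots\le v_{w_k}$.

With positive probability, $I_0$ consists of the two sites numbered $2^k$. Stage 1 then begins in round 1, with $v_{w_1}=1$.

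The first round of stage $i$ is regular, and its exposed sites are $w_i,\dots,w_k$. Consider the walks $S$ started at that round. The walk $S_{w_i}$ is the lazy walk of (F3). Each difference $S_{w_{l+1}}-S_{w_l}$, $l\ge i$, is non-decreasing, and for $l=i$ it has $\mathrm{Bin}(2,1/4)$ steps.

Fix a large integer $s$, and put $s_i=s^{2^{i-1}}$. Call stage $i$ *successful* if $S_{w_i}$ stays positive for $s_i$ steps and, when $i<k$,
$$S_{w_{i+1}}(s_i)-S_{w_i}(s_i)\ge s_i/4 .$$
If the stage begins with $v_{w_i}=h$, then by (F3) and Chebyshev's inequality it is successful with probability at least
$$c\min(1,h/\sqrt{s_i})-6/s_i. \tag{3.5}$$

By (3.3) and recurrence, $\theta<\infty$. In a successful stage the sites $w_l$, $l>i$, are unavailable up to round $\theta$, so $w_i$ is chosen in that round. One site numbered at most $2^{k-i}$ is also chosen in each complete graph, and the sites with higher numbers become unavailable. If $i<k$, stage $i+1$ therefore begins in the next round, with
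$$v_{w_{i+1}}\ge s_i/4-1\ge\sqrt{s_{i+1}}/5 .$$

By (3.5), all $k$ stages are successful with probability at least $cs^{-1/2}$, where $c$ depends only on $k$. In that case $R>s_k$. Taking $s=\lceil j^{2^{1-k}}\rceil$ proves the lower bound for large $j$, and hence for all $j\ge1$. ∎

## 4 One dimension

The first round cuts the cycle into short paths, so we begin with a path. There every clique is a single site or a *pair*. Call a regular round *critical* if it has exactly one exposed site, and this site lies between two pairs.

**Proposition 4.1.** *Let $G$ be a path with $N$ sites, and let $\max_xv_x(0)\le1$. Then*
$$\sqrt j\,\mathbb P(R>j)\le CN^8\qquad(j\ge1),$$
*with $C$ absolute, and $\lim_{j\to\infty}\sqrt j\,\mathbb P(R>j)$ exists. The limit is positive if the first regular round is critical with positive probability.*

*Proof.* Let $F_j$ be the set of sites that are neither isolated nor adjacent to an isolated site in round $j$. By (O3), $F_{j+1}\subseteq F_j$. Put $W_j=\sum_{x\in F_j}v_x(j)$.

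In every round $W_{j+1}\le W_j+N$. In a regular round, the exposed sites are the unavailable sites of $F_j$. Each has at most two available neighbours, and each of these is chosen with probability $1/2$. So in a regular round the conditional mean of $W_{j+1}-W_j$ is at most $0$. Optional stopping and Fatou's lemma give
$$\mathbb E[W_{\tau_k};\tau_k<\infty]\le N+N\,\mathbb EB\le3N^6. \tag{4.1}$$
By (3.2), on $\{\tau_k<\infty\}$,
$$\sqrt y\;\mathbb P(D_k>y\mid v(\tau_k))\le K(W_{\tau_k}+N). \tag{4.2}$$
The first assertion follows from (4.1), (4.2), Propositions 3.2 and 3.4, and a union bound.

We next find the tail of $D$ from a fixed regular state. If the state is not critical, one of the following holds.

1. No site is exposed. Then $D=0$.
2. Some exposed site has at most one available neighbour. Its walk has negative drift, so $\mathbb ED<\infty$ by (3.3).
3. Two exposed sites each lie between two pairs. Both perform lazy walks, which are independent unless the sites share a pair. If they share one, the steps are $\varepsilon_1-\varepsilon_2$ and $\varepsilon_2-\varepsilon_3$, where $\varepsilon_i$ indicates that the right-hand site of the $i$th pair has the smaller label. In the variables $1-\varepsilon_1,\varepsilon_2,1-\varepsilon_3$, one walk is decreasing and the other is increasing. In either situation (3.3), (F3) and (F5) give $\mathbb P(D>j)=O(1/j)$.

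Thus $\mathbb P(D>j)=o(j^{-1/2})$ from every non-critical state.

In a critical state, let $h$ be the value of $v$ at the exposed site. This value performs a lazy walk while it is positive. When it is zero, the site and its two pairs form an available path $1,\dots,5$, on which the chosen set is

* $\{1,3,5\}$ with probability $7/15$, and then the round is $\theta$;
* $\{2,4\}$ with probability $1/5$, and then the value becomes $1$;
* $\{1,4\}$ or $\{2,5\}$ with total probability $1/3$, and then the value stays $0$.

With $\phi$ as in (F3), it follows that
$$\mathbb Ez^{D+1}=\phi(z)^h\,\frac{7z/15}{1-z/3-z\phi(z)/5}.$$
Hence $1-\mathbb Ez^{D+1}\sim2(h+3/7)\sqrt{1-z}$ as $z\uparrow1$, and by (F4),
$$\mathbb P(D>j)\sim\frac{2(h+3/7)}{\sqrt{\pi j}}. \tag{4.3}$$
After round $\theta$ no site is exposed, and the available set is final. In particular, at most one of the rounds $\tau_k$ is critical.

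Let $D^*=D_k$ if $\tau_k$ is critical, and let $D^*=0$ if there is no such $k$. Then $D^*\le R\le D^*+X$, where $X$ is the sum of $1+B$ and the remaining $D_k$. By (4.1), (4.2) and dominated convergence, $\mathbb P(X>j)=o(j^{-1/2})$ and $\sqrt j\,\mathbb P(D^*>j)$ has a finite limit. By (4.3), this limit is positive under the stated condition. For $0<\delta<1$,
$$\mathbb P(D^*>j)\le\mathbb P(R>j)\le\mathbb P(D^*>(1-\delta)j)+\mathbb P(X>\delta j),$$
so $\sqrt j\,\mathbb P(R>j)$ has the same limit. ∎

*Proof of Theorem 2.2.* Call $x$ a *cut* if, in round $0$, each of $x-2,x,x+2$ has a smaller label than both its neighbours. These three sites are then chosen, and $x$ is isolated from round 1 onwards. The event has positive probability and depends on seven labels. So there are at least two cuts with probability tending to one, and we work on that event.

Between consecutive cuts $x$ and $x'$ lies the *block* $\{x+2,\dots,x'-2\}$, which may be empty. Its *type* $b$ consists of its length $|b|$ and the restriction of $v(1)$ to it. This restriction has entries in $\{0,1\}$, and is determined by the labels in $[x-3,x'+3]$. Given round $0$, the blocks evolve independently as paths, by (O4). Moreover, $R-1$ is the largest of their freezing rounds.

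Let $\nu_M(b)$ be the number of blocks of type $b$. For large $M$ it is a sum of identically distributed indicators with finite range of dependence. So $\nu_M(b)/M$ converges in probability to a constant $\pi_b$. Cuts at sites spaced seven apart are independent, so, uniformly in $M$,
$$\sum_{|b|\ge\ell}\mathbb E\nu_M(b)\le CMe^{-c\ell}. \tag{4.4}$$
Suppose $g_M\to g$ pointwise, and the $|g_M(b)|$ are bounded by a fixed polynomial in $|b|$. Truncating at $|b|\le\ell$ shows that
$$\frac1M\sum_b\nu_M(b)g_M(b)\to\sum_b\pi_b\,g(b)\quad\text{in probability}. \tag{4.5}$$

Let $f_b(j)$ be the probability that the freezing round of a block of type $b$ exceeds $j$, and let $c_b=\lim_j\sqrt jf_b(j)$. Put $c_*=\sum_b\pi_bc_b$, which is finite by Proposition 4.1 and (4.4). For $j=\lfloor sM^2\rfloor-1$, (4.5) gives
$$\sum_b\nu_M(b)f_b(j)\to c_*/\sqrt s,\qquad\sum_b\nu_M(b)f_b(j)^2\to0$$
in probability. Therefore
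$$\mathbb P(R\le sM^2)=\mathbb E\prod_b(1-f_b(j))^{\nu_M(b)}+o(1)\to e^{-c_*/\sqrt s}. \tag{4.6}$$

To see that $c_*>0$, suppose that the labels of round $0$ have local minima at $-2,0,2,5,8,10,12$. Then $0$ and $10$ are consecutive cuts, and their block consists of seven available sites. So this type has $\pi_b>0$. Number its sites $1,\dots,7$. With positive probability the next two chosen sets are $\{1,3,6\}$ and $\{1,4,6\}$. The first regular round of the block then has cliques $\{1\},\{3,4\},\{6,7\}$, and is critical. Hence $c_b>0$.

It remains to pass from rounds to particles. Let $n_\infty=\lim_jn_j$. Given round $0$, this is a sum of independent contributions, one from each cut and the block following it, each at most $|b|+1$. By (4.5) and Chebyshev's inequality, $n_\infty/M$ converges in probability to a constant $\rho$. Since $n_0\ge M/3$, we have $\rho\ge1/3$.

For fixed $j\ge2$, the expected total length of the blocks that are not frozen by round $j$ is
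$$\sum_b\mathbb E\nu_M(b)\,|b|\,f_b(j-1)\le CMj^{-1/2}. \tag{4.7}$$
This total length bounds $n_\infty-n_j$. By Proposition 3.1,
$$(R-j)\,n_j\le T\le R\,n_\infty .$$
Since $R\to\infty$ in probability, letting first $M$ and then $j$ tend to infinity gives $T/(MR)\to\rho$ in probability. With (4.6), this proves the limit law with $\kappa=c_*\sqrt\rho$.

The bound for $R_0$ follows from (4.7) and rotation invariance. ∎

## 5 Higher dimensions

For $k\ge2$, the *zipper* $\mathcal Z_k$ is the graph with sites $w_a,p_a,q_a$, $|a|\le2k$, and edges
$$p_a\sim q_a,\qquad w_a\sim w_{a+1},\qquad w_a\sim p_i\ \text{ for }|i-a|\le1 .$$
We call the sites $w_a$ *walls*, even or odd according to the parity of $a$.

Let $\epsilon_a=1$ for odd $a$ and $\epsilon_a=-1$ for even $a$. Placing
$$w_a=(a,0),\qquad p_a=(a,\epsilon_a),\qquad q_a=(a,2\epsilon_a)$$
realises $\mathcal Z_k$ as an induced subgraph of $\mathbb Z^2$ with neighbourhoods $x+\{-1,0,1\}^2$. For $k=2$ it looks as follows.

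```
. q . q . q . q .
. p . p . p . p .
w w w w w w w w w
p . p . p . p . p
q . q . q . q . q
```

We first show that the zipper can close very slowly from its ends. Then we show that the growth process builds zippers by itself.

**Proposition 5.1.** *Start the chain on $\mathcal Z_k$ with $v=1$ at the walls $w_a$, $|a|<2k$, and $v=0$ elsewhere. There is an absolute constant $C$ such that, with probability at least $e^{-Ck}$, the site $w_0$ is unavailable up to round $2^{2^{k-2}}$ and is eventually isolated.*

*Proof.* The only neighbour of $q_i$ is $p_i$. By induction, $q_i$ is always available, and exactly one of $p_i,q_i$ is chosen in each round.

Let $\eta_i(l)$ indicate that $p_i$ has a smaller label than $q_i$ in round $l$. These variables are independent and Bernoulli$(1/2)$. We use two facts.

(i) The site $p_i$ can be chosen in round $l$ only if $\eta_i(l)=1$. If no wall adjacent to $p_i$ is chosen in rounds $0,\dots,l$, then $p_i$ is available in round $l$, and is chosen exactly when $\eta_i(l)=1$.

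(ii) If a wall is chosen while the walls adjacent to it are unavailable, then it is isolated from the next round onwards. Indeed, those walls stay unavailable, and each adjacent $p_i$ has two chosen neighbours, namely the wall and $q_i$.

For even $a$ define deterministic times $s_a=s_{-a}$ by
$$s_{2k}=0,\qquad s_{2k-2}=2,\qquad s_a=s_{a+2}^2\ \ (2\le a\le2k-4),\qquad s_0=s_2=2^{2^{k-2}} .$$
For $|a|<2k$, let $L_a$ start at $1$, with step from time $l$ to time $l+1$ equal to
$$\begin{aligned}
&\eta_{a-1}(l)+\eta_a(l)+\eta_{a+1}(l)-1&&\text{if $a$ is odd},\\
&\eta_{a-1}(l)1_{\{l<s_{a-2}\}}+\eta_a(l)+\eta_{a+1}(l)1_{\{l<s_{a+2}\}}-1&&\text{if $a$ is even}.
\end{aligned}$$
Let $E_a$ be the event that $L_a(j)>0$ for all $j$ if $a$ is odd, and for all $j\le s_a$ if $a$ is even.

The probabilities $\mathbb P(E_a)$ are bounded below by an absolute positive constant. To see this, note that a walk started at $1$ with steps $\mathrm{Bin}(3,1/2)-1$ has drift $1/2$. With positive probability it is at least $1+j/4$ at every time $j$. This covers odd $a$ and $a=0$.

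For $|a|=2k-2$, only two steps are involved. For the remaining $a$, put $s=s_{|a|+2}$. The first $s$ steps of $L_a$ have drift $1/2$, and the later steps up to time $s_a=s^2$ are those of the lazy walk. By (F3), a lazy walk started above $s/4$ stays positive for $s^2$ steps with probability bounded below.

All the $E_a$ are increasing in $\eta$. By (F5), their intersection $E$ has probability at least $e^{-Ck}$.

We claim that on $E$ no odd wall is ever available, and no even wall $w_a$ with $|a|<2k$ is available in a round $j\le s_a$. Suppose this first fails in round $j$, at $w_a$. Then neither $w_a$ nor any odd wall was chosen before round $j$.

If $a$ is odd, then by (ii) neither of $w_{a\pm1}$ was chosen before round $j$. So no wall adjacent to $p_{a-1}$, $p_a$ or $p_{a+1}$ was chosen. By (i), $v_{w_a}(j)=L_a(j)>0$, a contradiction.

If $a$ is even, then $w_{a\pm2}$ was not chosen in any round $l<\min(j,s_{a\pm2})$. By (i), $v_{w_a}(j)\ge L_a(j)>0$, again a contradiction. This proves the claim.

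Finally, almost surely on $E$, every even wall is eventually chosen. Otherwise, let $w_a$ be the leftmost one that is not. Either $a=-2k$, or by (ii) the site $p_{a-1}$ is eventually unavailable for ever. By (i), for all large $l$ the increment of $v_{w_a}$ is at most $\eta_a(l)+\eta_{a+1}(l)-1$, where we put $\eta_{2k+1}=0$. The partial sums of these bounds are almost surely unbounded below, which contradicts $v\ge0$.

In particular $w_0$ is eventually chosen, and by (ii) it is isolated afterwards. ∎

Write the sites of $\mathbb Z^d$ as $(a,b,z)$ with $z\in\mathbb Z^{d-2}$, and place $\mathcal Z_k$ in the plane $z=0$. We refer to $b$ as the row. Let
$$Q=[-2k-2,2k+2]\times[-4,4]\times[-2,2]^{d-2},$$
and let $Q^r$ be this box enlarged by $r$ in every direction.

**Proposition 5.2.** *Consider an initially empty torus of dimension $d\ge2$, with neighbourhoods $x+\{-1,0,1\}^d$, whose first side exceeds $4k+11$ and whose other sides exceed $15$. There is an event of probability at least $e^{-C_1k}$, where $C_1=C_1(d)$, which depends only on labels in $Q^3$ and on which $R_0>2^{2^{k-2}}$ almost surely.*

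*Proof.* Let $\Lambda$ be the set of sites $(a,b,z)$ such that $b$ and all coordinates of $z$ are even, $a$ is even when $b\le0$, and $a$ is odd when $b\ge2$. This set is independent, and every site outside it has at least two neighbours in it. It contains the even walls and all the $q_a$.

Call the sites of $\Pi=(\Lambda\cap Q)\setminus\mathcal Z_k$ *pins*. No pin is adjacent to $\mathcal Z_k$. Let $\partial\subseteq Q^1$ be the set of outer neighbours of $\mathcal Z_k\cup\Pi$.

Let $J_1$ be $\Lambda\cap Q^2$ with the walls removed. Let $J_0$ be $J_1$ with each $q_a$ replaced by $p_a$. Both sets are independent. We check that every $y=(a,b,z)\in\partial$ has two properties:

* **(A)** $y$ is adjacent to a pin, or to both $p_i$ and $q_i$ for some $i$;
* **(B)** $y$ has at least two neighbours in $J_0$, or at least two in $J_1$.

For (A) we may assume that $y$ is adjacent to $\mathcal Z_k$. Then $|a|\le2k+1$, $|b|\le3$ and $z\in\{-1,0,1\}^{d-2}$. If $z\ne0$, then $y$ is adjacent to a pin in the plane $2z$. If $z=0$, there are three cases.

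* If $|b|=3$, then $y$ is adjacent to a pin in row $\pm4$.
* If $b=0$, then $|a|=2k+1$, and $y$ is adjacent to one of the pins $(\pm(2k+2),0,0)$.
* If $|b|\in\{1,2\}$, then $y$ is adjacent to a site of $\Lambda$ in row $2\operatorname{sgn}b$. This site is a pin or some $q_i$, and in the second case $y$ is also adjacent to $p_i$.

By (A), $y\notin\Lambda$, so $y$ has two neighbours in $\Lambda\cap Q^2$. This proves (B) unless $y$ is adjacent to an even wall $w_i$. In that case $|b|\le1$, and there are four cases.

* If $b=0$, then $y$ is adjacent to $p_i$ and, as shown above, to a pin.
* If $|b|=1$ and $z\ne0$, then $y$ is adjacent to pins in rows $0$ and $2b$ of the plane $2z$.
* If $|b|=1$, $z=0$ and $(a,2b,0)\notin\Lambda$, then both sites $(a\pm1,2b,0)$ lie in $J_1$.
* If $|b|=1$, $z=0$ and $(a,2b,0)\in\Lambda$, then $|a|=2k+1$, since $y\notin\mathcal Z_k$. So $y$ is adjacent to pins in rows $0$ and $2b$.

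This proves (B).

Now require, for $l=0,1$, that the labels of round $l$ are below $1/2$ on $J_l$ and above $1/2$ on $Q^3\setminus J_l$. This has probability $4^{-|Q^3|}\ge e^{-Ck}$.

Then $J_0\subseteq I_0$. By (A), the sites of $\mathcal Z_k\cup\partial$ chosen in round $0$ are exactly the $p_a$. So in round 1 all of $J_1$ is available, while $v=1$ at the two end walls and $v=2$ at the other walls. Hence $J_1\subseteq I_1$, and the sites of $\mathcal Z_k\cup\partial$ chosen in round 1 are exactly the $q_a$.

Thus on $\mathcal Z_k$ the vector $v(2)$ is the initial state of Proposition 5.1. It vanishes on $\Pi$, and by (A) and (B) it is positive on $\partial$.

Suppose that in some round $\partial$ is unavailable, while all pins and all $q_i$ are available. Then every pin is chosen, and so is exactly one of $p_i,q_i$ for each $i$. By (A), the same situation holds in the next round. So $\partial$ is unavailable from round 2 onwards.

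By (O4), we may now apply Proposition 5.1, using the labels on $\mathcal Z_k$ from round 2 onwards. Since $w_0$ is the origin, the result follows. ∎

*Proof of Theorem 2.3.* Take $k=\lfloor(\log M)/(2C_1)\rfloor$. For large $M$, in both (a) and (b), the torus contains at least $\lfloor M/(4k+11)\rfloor$ disjoint translates of $Q^3$. The corresponding events of Proposition 5.2 are independent, and each has probability at least $M^{-1/2}$. With probability tending to one, at least one of them occurs, and then
$$T\ge R>2^{2^{k-2}}\ge e^{M^c}.$$

For the second assertion of (a), take the smallest $k\ge2$ with $2^{2^{k-2}}\ge j$. Then $k\le3+\log_2\log_2j$. For all large $M$, Proposition 5.2 gives
$$\mathbb P(R_0>j)\ge e^{-C_1k}\ge(\log j)^{-C}.$$

It remains to prove the upper bound in (b). Call column $a$ a *cut* if, in round $0$, every site $(a+e,b)$ with $e\in\{-2,0,2\}$ and $b$ even has a smaller label than all its neighbours. The sites $(a,b)$ with $b$ even are then isolated from round 1 onwards, and their neighbourhoods cover columns $a-1,a,a+1$.

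This event has positive probability and depends on seven columns. So, with probability tending to one, the cuts divide the rest of the torus into at most $M$ pieces, each with at most $N=\lceil C\log M\rceil$ sites. By (O4), the pieces evolve separately from round 1, when $v\le3$.

Apply (2.1) to a piece, with $j=\lceil\exp(2^NM)\rceil$. Its freezing round exceeds $j$ with probability at most
$$4(KN)^{N+6}e^{-M}=o(1/M).$$
Hence, with probability tending to one,
$$T\le MLR\le ML(j+1)\le e^{M^C}. \qquad ∎$$

## 6 Appendix

We list the standard facts used above.

**(F1)** *Hitting time theorem* (see van der Hofstad and Keane, 2008). A random walk $S$ with i.i.d. integer steps that are at least $-1$, started at $h\ge0$, first visits $-1$ at time $j$ with probability $\frac{h+1}{j}\mathbb P(S(j)=-1)$.

**(F2)** Every atom of the $\mathrm{Bin}(j,\lambda)$ law has mass at most $C/\sqrt{j\lambda(1-\lambda)}$, with $C$ absolute. The bound persists when an independent variable is added.

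**(F3)** The *lazy walk* has steps $-1,0,1$ with probabilities $1/4,1/2,1/4$. Started at $h\ge1$, it stays positive for $j\ge1$ steps with probability between $c\min(1,h/\sqrt j)$ and $C\min(1,h/\sqrt j)$. This follows from the reflection principle and the local limit theorem. The generating function $\phi$ of the time needed to descend by one satisfies $4\phi=z(1+\phi)^2$. Hence $1-\phi(z)\sim2\sqrt{1-z}$ as $z\uparrow1$.

**(F4)** *Tauberian theorem* (Feller, 1971, Section XIII.5). If $X$ takes values in $\mathbb Z_+$ and $1-\mathbb Ez^X\sim a\sqrt{1-z}$ as $z\uparrow1$, with $a>0$, then $\mathbb P(X>j)\sim a/\sqrt{\pi j}$.

**(F5)** *Harris's inequality* (Harris, 1960). Two increasing events of a countable family of independent Bernoulli variables are non-negatively correlated. An increasing event and a decreasing event are non-positively correlated.
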